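# LIMIT LAWS FOR THE ESTIMATES OF THE OPTIMAL TRANSFORMATIONS WHEN THE MAXIMAL CORRELATION IS ZERO

Claude

*Autonomous unpublished manuscript*

We determine how spline estimates of the Breiman–Friedman transformations behave when the maximal correlation is zero, a question left open by Burman. There is a phase transition. Below it, the squared sample maximal correlation has a Tracy–Widom limit. Above it, the limit is normal, and the estimated transformations align with a fixed function that is uncorrelated with every function of the response. Placing the knots of the response at its sample quantiles always gives the first behaviour, and hence an asymptotically distribution-free test.

## 1. Introduction

Extending the work of Box and Cox (1964), Breiman and Friedman (1985) proposed to maximize the correlation between $h(Y)$ and $\phi(\mathbf X)=\phi_1(X_1)+\cdots+\phi_d(X_d)$ over all transformations. Let $\lambda_1$ be the square of this maximum. Let $\hat\lambda$ be its estimate from $n$ observations, using splines with $k$ degrees of freedom for each variable. Burman (1991) proved that the estimated transformations converge at the univariate rate when $\lambda_1>0$. In his Section 2 he left open the behaviour of $\hat\lambda$ when $\lambda_1=0$. One must understand this case in order to decide whether a set of fitted curves means anything.

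The condition $\lambda_1=0$ says that $Y$ is independent of each $X_j$. It does not say that $Y$ is independent of $\mathbf X$, and we show that the difference matters at first order. The answer depends on a number $\theta\ge1$, determined by the joint distribution and by the knots for $Y$.

If $\theta<1+\sqrt d$, then $n\hat\lambda/k\to(1+\sqrt d)^2$, with Tracy–Widom fluctuations. If $\theta>1+\sqrt d$, the limit is larger and, when $\theta$ is a simple eigenvalue, the fluctuations are normal. In this second regime the fitted curves are spurious but reproducible: curves from two independent samples have a nonzero limiting correlation, which can be arbitrarily close to one. Burman's equally spaced knots can lead to either regime. Quantile knots for $Y$, which he suggested in a remark, always lead to the first.

The limit laws hold for $k\to\infty$ with $k\le n^{3/5-\delta}$, and need no smoothness. The first-order results hold for $k$ almost as large as $n$, and extend to signals $\lambda_1$ of order $k/n$.

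For a contingency table of fixed size, the null distribution is that of the largest Wishart eigenvalue [O'Neill (1978); Yenigün, Székely and Rizzo (2011)]. Huang (2010) treats a conditional version with slowly growing bases. In high dimension, Tracy–Widom limits for canonical correlations are due to Johnstone (2008), Han, Pan and Yang (2018) and Yang (2022). Transitions caused by true correlations are studied by Bao, Hu, Pan and Zhou (2019) and Bykhovskaya and Gorin (2023). The null hypothesis in these papers is independence, and at least one vector is Gaussian or linear in independent coordinates. Recent results for covariance matrices with dependent coordinates, such as Chen and Lyu (2026), use concentration of quadratic forms, which fails for B-splines. For vectors that are merely uncorrelated, the results we know of are in fixed dimension [Muirhead and Waternaux (1980)].

Our transition has the form of the one for spiked covariance matrices [Baik, Ben Arous and Péché (2005); Paul (2007)]. Here the spike arises under the null hypothesis, from the interaction of the knots with three-way dependence.

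Section 2 describes the null distributions, and Section 3 states the main results. Section 4 reduces them to two theorems on random matrices, which are proved in Sections 5 and 6.

## 2. Some basic facts

Let $(Y,\mathbf X)$ have density $f$ on $[0,1]^{d+1}$, with $d$ fixed, and let $F_Y$ be the distribution of $Y$. Let $H_Y$ and $H_{X_j}$ be the spaces of centered square integrable functions of $Y$ and $X_j$. Put $H_{\mathbf X}=H_{X_1}+\cdots+H_{X_d}$, and let $P_Y$ and $P_{\mathbf X}$ be the orthogonal projections. Throughout we make Burman's Assumptions 1 and 4.

**ASSUMPTION 1.** If $h(Y)+\sum\phi_j(X_j)=0$ a.e., with $h\in H_Y$ and $\phi_j\in H_{X_j}$, then every term vanishes a.e.

**ASSUMPTION 2.** The density $f$ is bounded, and its univariate marginals are bounded away from zero.

The letters $c$ and $C$ denote positive constants. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ the Hilbert–Schmidt norm and $\prec$ the positive definite order. For vectors, $|\cdot|$ is the Euclidean norm. Define an operator $\Sigma(y)$ on $H_{\mathbf X}$ by
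$$\langle\phi,\Sigma(y)\phi\rangle=E[\phi^2(\mathbf X)\mid Y=y].$$

**LEMMA 2.1.** *Let $\lambda_1=0$. Then $\sum\|\phi_j\|^2\le C\|\phi\|^2$ on $H_{\mathbf X}$, and $\|\Sigma(y)-I\|_2\le C$ for almost all $y$. For any finite-dimensional spaces $S_j\subset H_{X_j}$, the compression of $\Sigma(y)-I$ to $S_1+\cdots+S_d$ has trace at most $C$ in absolute value.*

**PROOF.** Since $Y$ is independent of each $X_j$, the quadratic form $E[\phi^2\mid Y=y]$ is represented on the orthogonal sum $\bigoplus H_{X_j}$ by $I+K(y)$. Here $K(y)$ has zero diagonal blocks, and its $(i,j)$ block has the uniformly bounded kernel
$$f_{X_iX_j|Y}(x_i,x_j|y)/\{f_{X_i}(x_i)f_{X_j}(x_j)\}-1.$$
Let $K=EK(Y)$. Then $I+K$ represents $\|\phi\|^2$. It is injective by Assumption 1, and so is bounded below because $K$ is compact. This gives the first claim.

The second claim follows because $\Sigma(y)-I$ is unitarily equivalent to $(I+K)^{-1/2}(K(y)-K)(I+K)^{-1/2}$. The same formula holds with all operators compressed. The compression of $K(y)-K$ has trace zero, so the trace in question equals
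$$\operatorname{tr}[\{(I+K)^{-1}-I\}(K(y)-K)].$$
Both factors have bounded Hilbert–Schmidt norm. □

**DEFINITION 2.2.** Let $\nu$ be a distribution on $[0,1]$ with density bounded away from zero and infinity. Put
$$\Theta=\int\Sigma(y)\,\nu(dy),\qquad \theta=\|\Theta\|=\sup_{\phi\in H_{\mathbf X}}\frac{\int E[\phi^2\mid Y=y]\,\nu(dy)}{E\phi^2}.$$

When $\lambda_1=0$, the operator $\Theta-I$ is compact, $\Theta\succeq cI$, and $1\le\theta\le\|d\nu/dF_Y\|_\infty$. Moreover $\Theta=I$ if $\nu=F_Y$, or if $Y$ is independent of $\mathbf X$.

**EXAMPLE 2.3.** Let $d\ge2$, $0<F_Y(B)<1$ and $s_j=\operatorname{sign}(X_j-\frac12)$. Given $Y$, let $\mathbf X$ be uniform on $\{s_1=s_2\}$ if $Y\in B$, and uniform on $\{s_1\ne s_2\}$ otherwise. Then $\lambda_1=0$. The functions $s_1+s_2$ and $s_1-s_2$ are eigenfunctions of $\Theta$, with eigenvalues $\nu(B)/F_Y(B)$ and $\nu(B^c)/F_Y(B^c)$. On their orthogonal complement $\Theta=I$.

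## 3. Spline estimates and their limiting behaviour

Let $(Y_t,\mathbf X_t)$, $t=1,\dots,n$, be independent observations. For each variable we use splines of a fixed degree $q\ge0$ on $k+1-q$ intervals, so that the centered splines have dimension $k$. The knots for $X_j$ are equally spaced, and $H_{\mathbf Xk}\subset H_{\mathbf X}$ is the resulting additive space. For $Y$ we allow two choices.

- *Fixed knots* are equally spaced quantiles of a distribution $\nu$ as in Definition 2.2. Burman's estimate has $\nu$ uniform.
- *Quantile knots* are equally spaced sample quantiles of $Y$. In this case we put $\nu=F_Y$.

Let $\hat\lambda$ be the largest squared sample correlation between a spline $h(Y)$ and a function $\phi\in H_{\mathbf Xk}$. Let $\hat\phi$ be a maximizer, scaled so that $\|\hat\phi\|=1$. Put $\sigma_0=1+\sqrt d$ and
$$\Lambda(x)=\begin{cases}\sigma_0^2,&x\le\sigma_0,\\[2pt] x+\dfrac{d\,x}{x-1},&x>\sigma_0,\end{cases}\qquad R(x)=\frac{x\Lambda'(x)}{\Lambda(x)}.$$
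The function $\Lambda$ is continuously differentiable. The function $R$ vanishes up to $\sigma_0$ and then increases to one.

Let $\Pi$ be the $n\times n$ hat matrix of the sample-centered splines in $Y$, and define
$$\nu_n=k^{-1}\sum_t\Pi_{tt}\,\delta_{Y_t},\qquad \theta_n=\max_{\phi\in H_{\mathbf Xk},\,\|\phi\|=1}\int\langle\phi,\Sigma(y)\phi\rangle\,\nu_n(dy).$$

**THEOREM 3.1.** *Let $\lambda_1=0$, $k\to\infty$ and $k(\log n)^4/n\to0$.*

(a) *In probability, $\theta_n\to\theta$ and $n\hat\lambda/k\to\Lambda(\theta)$.*

*Suppose in addition that $k\le n^{3/5-\delta}$ for some $\delta>0$.*

(b) *If $\theta<\sigma_0$, then*
$$\frac{n\hat\lambda-\sigma_0^2k}{\sigma_0^{4/3}d^{-1/6}k^{1/3}}\Rightarrow TW_1,\tag{3.1}$$
*where $TW_1$ is the Tracy–Widom law for real symmetric matrices.*

(c) *Suppose that $\theta>\sigma_0$ is a simple eigenvalue of $\Theta$, with unit eigenfunction $\phi^\circ$. Let $m(y)=\langle\phi^\circ,\Sigma(y)\phi^\circ\rangle$. Then*
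$$\frac{n\hat\lambda-k\Lambda(\theta_n)}{\sqrt k}\Rightarrow N\Big(0,\ 2\theta^2\Lambda'(\theta)+2\Lambda'(\theta)^2\int(m-\theta)^2d\nu\Big).$$
*If $f$ is Lipschitz, $\theta_n$ may be replaced by $\theta$.*

The next theorem describes the transformations and allows a weak signal. Let $f$ have $\lambda_1=0$. Let $f_1$ be any bounded density giving the same distribution to $Y$, and the same distribution to $\mathbf X$, as $f$ does. Let $V$ be the operator $P_{\mathbf X}P_Y$ on $H_{\mathbf X}$, computed under $f_1$. Fix $a\ge0$, put $\varepsilon=(k/n)^{1/2}$, and sample from
$$f_n=(1-a\varepsilon)f+a\varepsilon f_1.\tag{3.2}$$
Under $f_n$ we have $n\lambda_1/k=a^2\|V\|$. The null case is $a=0$.

**THEOREM 3.2.** *Let $k\to\infty$ and $k(\log n)^4/n\to0$. Put $\Theta_a=\Theta+a^2V$ and $\theta_a=\|\Theta_a\|$. If $\theta_a>\sigma_0$, let $Q$ be the projection on the top eigenspace of $\Theta_a$. Otherwise let $Q=0$. Then, in probability,*
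$$n\hat\lambda/k\to\Lambda(\theta_a),\qquad\|Q\hat\phi\|^2\to R(\theta_a),\qquad\langle\hat\phi,\phi_n\rangle\to0,$$
*where $\phi_n$ is any nonrandom sequence of unit vectors with $Q\phi_n=0$.*

**COROLLARY 3.3.** *Let $k\to\infty$ and $k\le n^{3/5-\delta}$. Reject the hypothesis $\lambda_1=0$ when the left side of (3.1) exceeds the upper $\alpha$ quantile of $TW_1$.*

(a) *With quantile knots, the level tends to $\alpha$ under every null distribution. Under (3.2), the power tends to one if $n\lambda_1/k>\sqrt d$.*

(b) *With fixed knots, the level tends to $\alpha$ if $\|d\nu/dF_Y\|_\infty<\sigma_0$. If $\|d\nu/dF_Y\|_\infty>\sigma_0$ and $d\ge2$, there is a null distribution with this $F_Y$ under which the level tends to one.*

The corollary follows from the two theorems. For the last statement, take $B=\{d\nu/dF_Y>\sigma_0\}$ in Example 2.3.

**REMARKS.** (a) If the top eigenvalue is simple, the estimates from two independent samples satisfy $|\langle\hat\phi^{(1)},\hat\phi^{(2)}\rangle|\to R(\theta_a)$. This follows from Theorem 3.2 by conditioning on one sample. In Example 2.3, take $d=2$, equally spaced knots, $B=[0,\frac12]$ and $F_Y(B)=0.1$. Then $\theta=5$, and $n\hat\lambda/k$ tends to $7.5$ instead of $\sigma_0^2\approx5.83$. Independent replications have limiting absolute correlation $7/12$.

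(b) For one fixed $\phi$, the inflation is the classical effect of unequal variances in an unbalanced analysis of variance [Box (1954)]. The theorems say when this effect outweighs the noise in the other $dk-1$ directions.

(c) Our results are only of first order when $\theta=\sigma_0$, when $\theta>\sigma_0$ is a multiple eigenvalue, or when $k$ exceeds $n^{3/5-\delta}$.

## 4. Reduction to two results on random matrices

We write $\operatorname{av}$ for $n^{-1}\sum_{t=1}^n$. All limits are taken as $k\to\infty$.

**DEFINITION 4.1.** A *regular array* consists of nonrandom $u_t\in\mathbb R^k$ and independent centered $v_t\in\mathbb R^{dk}$, with covariances $\Sigma_t/k$, satisfying the following conditions.

(C1) $\operatorname{av}u_tu_t^\top=I/k$.

(C2) $\|\Sigma_t-I\|_2+|\operatorname{tr}(\Sigma_t-I)|\le C$, and $\bar\Sigma:=\operatorname{av}|u_t|^2\Sigma_t\succeq cI$.

(C3) In each of the two spaces there is a nonrandom set of at most $Ck$ unit vectors. Every $u_t$, and every value of $v_t$, is a combination of these vectors whose coefficients have absolute sum at most $C$.

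For such an array put
$$A=\varepsilon\sum_tu_tv_t^\top,\qquad D=\varepsilon^2\sum_t(v_tv_t^\top-\Sigma_t/k),\qquad\Pi_{st}=\varepsilon^2u_s^\top u_t.$$
Let $A^G$ be the matrix $A$ formed from Gaussian vectors with the same covariances. If $\varepsilon^2\log k\to0$, the matrix Bernstein inequality [Tropp (2012)] gives $\|D\|=O_P(\varepsilon\sqrt{\log k})$. Then $\ell=\|A(I+D)^{-1/2}\|^2$ is defined with probability tending to one.

**THEOREM 4.2.** *For a regular array and nonrandom matrices $T$ with $\|T\|_2\le C$,*
$$\|A^G+T\|^2-\Lambda(\|\bar\Sigma+T^\top T\|)\to0\quad\text{in probability}.$$

**THEOREM 4.3.** *Consider a regular array with $k\le n^{3/5-\delta}$ and $\theta_n:=\|\bar\Sigma\|\to\theta$.*

(a) *If $\theta<\sigma_0$, then $k^{2/3}(\ell-\sigma_0^2)/(\sigma_0^{4/3}d^{-1/6})\Rightarrow TW_1$.*

(b) *Let $\theta>\sigma_0$, and let the second eigenvalue of $\bar\Sigma$ be at most $\theta_n-c$. Let $e$ be the top unit eigenvector and $m_t=e^\top\Sigma_te$. Suppose that $k^{-1}\sum_{s,t}\Pi_{st}^2m_sm_t\to\bar m$, and that*

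(C4) *$|x^\top v_t|\le Ck^{-1/2}$ for every unit eigenvector $x$ of $\bar\Sigma$ with eigenvalue above $(1+\sigma_0)/2$.*

*Then $\sqrt k(\ell-\Lambda(\theta_n))\Rightarrow N\big(0,\,2\theta^2\Lambda'(\theta)+2\Lambda'(\theta)^2(\bar m-\theta^2)\big)$.*

To apply these theorems, let $\sqrt k\,u_t$ be the value at $Y_t$ of an empirically orthonormal basis of the sample-centered splines. Let $\sqrt k\,v_t$ be the value at $\mathbf X_t$ of an orthonormal basis of $H_{\mathbf Xk}$, which we use to identify that space with $\mathbb R^{dk}$. We condition on $Y_1,\dots,Y_n$. When $\lambda_1=0$, the $v_t$ are then centered and $\Sigma_t$ is the compression of $\Sigma(Y_t)$. The two definitions of $\Pi$ agree, as do those of $\theta_n$.

**LEMMA 4.4.** *Under the conditions of Theorem 3.1(a), the following hold.*

(a) *With probability tending to one, the array is regular and satisfies (C4).*

(b) *In probability, $\bar\Sigma-I$, extended by zero to $H_{\mathbf X}$, converges to $\Theta-I$ in Hilbert–Schmidt norm. For bounded measurable $g$,*
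$$k^{-1}\sum_{s,t}\Pi_{st}^2g(Y_s)g(Y_t)\to\int g^2d\nu.$$

(c) *$n\hat\lambda/k=\ell\,\{1+O_P(k/n+n^{-1/2})\}$.*

**PROOF.** Divide $[0,1]$ into $Nk$ equal cells, with $N$ a large fixed integer. By Chernoff's bound, with probability tending to one every cell contains between $cn/(Nk)$ and $Cn/(Nk)$ of the $Y_t$, where $c$ and $C$ do not depend on $N$. All knot spacings are then of order $1/k$. By Markov's inequality for polynomials, a spline $h$ satisfies $|h|\ge\|h\|_\infty/2$ on some whole cell. Hence
$$\|h\|_\infty^2\le Ck\operatorname{av}h^2(Y_t).$$
Likewise $\|\phi_j\|_\infty^2\le Ck\|\phi\|^2$ on $H_{\mathbf Xk}$, by Lemma 2.1.

B-splines are nonnegative and sum to one, and the B-spline coefficients of a spline are bounded by $C$ times its supremum [de Boor (1978)]. Thus $u_t$ is a convex combination of $k+1$ bounded vectors not depending on $t$, and $v_t$ is a sum of $d$ such combinations. This proves (C3). Condition (C1) is immediate, and the first part of (C2) is Lemma 2.1.

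Let $j(y)$ be the number of knots in $[0,y]$. The sample-centered splines supported in $[0,y]$ form a space of dimension at least $j(y)-C$. Those supported in $(y,1]$ form a space of dimension at least $k-j(y)-C$. So $\Pi$ is the sum of the projections on these two spaces and a projection of bounded rank. It follows that
$$|\nu_n[0,y]-j(y)/k|\le C/k,\qquad\sum_{Y_s\le y<Y_t}\Pi_{st}^2\le C.\tag{4.1}$$
For step functions $g$, this gives $\int g\,d\nu_n\to\int g\,d\nu$ and $k^{-1}\sum\Pi_{st}^2(g(Y_s)-g(Y_t))^2\to0$.

Since $\sum_s\Pi_{st}^2=\Pi_{tt}\le Ck/n$, approximation in $L^2(F_Y)$ extends both limits to bounded measurable $g$ with values in a separable Hilbert space. This proves the second claim of (b). For the first, take $g=\Sigma(\cdot)-I$ and note that the projections on $H_{\mathbf Xk}$ converge strongly to $I$. Since $\Theta\succeq cI$, the rest of (C2) follows.

For (C4), let $\bar\Sigma\phi=\vartheta\phi$ with $\|\phi\|=1$ and $\vartheta>(1+\sigma_0)/2$. In the notation of Lemma 2.1,
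$$(\vartheta-1)\phi=P_k\Big(\int K(y)\,\nu_n(dy)-\vartheta K\Big)\phi,\tag{4.2}$$
where $P_k$ projects each component on its spline space. The kernels are bounded, so $P_k$ is applied to a bounded function. The B-spline Gram matrices are banded with bounded condition numbers, so the entries of their inverses decay geometrically [Demko, Moss and Smith (1984)]. Hence $P_k$ is bounded in the supremum norm, and $\|\phi\|_\infty\le C$. This is (C4).

Finally, $n\hat\lambda/k=\|A\hat S^{-1/2}\|^2$, where
$$\hat S=\operatorname{av}\Sigma_t+D-k(\operatorname{av}v_t)(\operatorname{av}v_t)^\top$$
is the sample covariance matrix of the basis. Second moments give $\|\operatorname{av}\Sigma_t-I\|_2=O_P(n^{-1/2})$ and $k|\operatorname{av}v_t|^2=O_P(k/n)$. This proves (c). □

We apply Theorems 4.2 and 4.3 conditionally, along subsequences on which the limits in Lemma 4.4 hold almost surely.

**PROOF OF THEOREM 3.2.** The laws of the $Y$ sample and of the $\mathbf X$ sample do not depend on $a$. In particular $\hat S=I+o_P(1)$.

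Under $f_1$ we can write $E[\phi\mid Y=y]=\langle\Xi(y),\phi\rangle$, where $\Xi$ is a bounded, centered, $H_{\mathbf X}$-valued function. Let $T$ be the conditional mean of $A$. By (C1), $\|T\|_2\le C$. Also $T^\top T$ is the compression of
$$a^2n^{-1}\sum_{s,t}\Pi_{st}\,\Xi(Y_s)\otimes\Xi(Y_t).$$
Approximate $\Xi$ in $L^2(F_Y)$ by a Lipschitz function, and that function uniformly by a spline. The law of large numbers then gives $T^\top T\to a^2E[\Xi(Y)\otimes\Xi(Y)]=a^2V$ in norm, in probability.

Let $Q_1$ be a nonrandom projection of bounded rank in $H_{\mathbf X}$, possibly depending on $n$, with compression $Q_{1k}$. For $|s|<1/2$ put $B=(I-sQ_{1k})^{-1/2}$. We claim that
$$\|AB\|^2=\Lambda(\|B(\bar\Sigma+T^\top T)B\|)+o_P(1),\tag{4.3}$$
where $\Sigma_t$ and $\bar\Sigma$ are computed under $f$.

We use Corollary 2.6 of Brailovskaya and van Handel (2024). Let $W$ be an $N\times N$ symmetric matrix such that $W_0=W-EW$ is a sum of independent centered matrices of norm at most $r$. Put $\varsigma^2=\|EW_0^2\|$ and $\varsigma_*^2=\sup_{|x|=|y|=1}E|x^*W_0y|^2$. Then, with probability at least $1-Ne^{-t}$, the norms of $W$ and of the Gaussian matrix with the same mean and covariance differ by at most
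$$C(\varsigma_*t^{1/2}+r^{1/3}\varsigma^{2/3}t^{2/3}+rt).$$
For the symmetric dilation of $AB$ we have $r\le C\varepsilon$, $\varsigma\le C$ and $\varsigma_*^2\le C/k$. With $t=2\log k$, the bound tends to zero.

Under $f_n$, the conditional covariance of $\sqrt k\,v_t$ is within $C\varepsilon$ of $\Sigma_t$ in norm. Couple the corresponding Gaussian vectors through the square roots of their covariances. The difference of the two Gaussian matrices has covariance operator at most $C\varepsilon/k$, hence norm $O_P(\sqrt\varepsilon)$. Theorem 4.2, applied to the null array $(u_t,Bv_t)$ and to $TB$, now proves (4.3).

With $s=0$ we get the first assertion, and also $|A\hat\phi|^2\to\Lambda(\theta_a)$. Next, $\|AB\|^2\ge|A\hat\phi|^2/(1-s\|Q_1\hat\phi\|^2)$. Therefore
$$s\|Q_1\hat\phi\|^2\le1-\frac{\Lambda(\theta_a)}{\Lambda(\vartheta_s)}+o_P(1),\qquad\vartheta_s=\sup_\phi\frac{\langle\phi,\Theta_a\phi\rangle}{\|\phi\|^2-s\|Q_1\phi\|^2}.$$
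We differentiate at $s=0$, a device also used by Bandeira, Cipolloni, Schröder and van Handel (2024).

Suppose $\theta_a>\sigma_0$. For $Q_1=Q$ we have $\vartheta_s=\theta_a/(1-s)$ when $|s|$ is small. Letting $s\to0$ from both sides gives $\|Q\hat\phi\|^2\to R(\theta_a)$. If instead $Q_1$ projects on $\phi_n$, then $\vartheta_s=\theta_a$ for small $s>0$, so $\langle\hat\phi,\phi_n\rangle\to0$. When $\theta_a\le\sigma_0$, the same conclusion follows from $\vartheta_s\le\theta_a/(1-s)$ and $\Lambda'(\theta_a)=0$. □

**PROOF OF THEOREM 3.1.** Part (a) follows from Lemma 4.4(b) and Theorem 3.2. Parts (b) and (c) follow from Theorem 4.3 and Lemma 4.4, because $k/n+n^{-1/2}=o(k^{-2/3})$. In (c), $e\to\phi^\circ$ up to sign, so $\bar m=\int m^2d\nu$, while $\int m\,d\nu=\theta$.

Case (c) occurs only with fixed knots. If $f$ is Lipschitz, so is $\Sigma(\cdot)$, and (4.1) gives $\|\int\Sigma\,d(\nu_n-\nu)\|\le C/k$. The population version of (4.2) shows that the components of $\phi^\circ$ are Lipschitz. So $\phi^\circ$ is within $C/k$ of $H_{\mathbf Xk}$, and $\theta_n-\theta=O_P(1/k)$. □

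## 5. Proof of Theorem 4.2

We compare resolvents, following Erdős, Yau and Yin (2012). Such a comparison normally needs resolvent bounds for all the interpolating matrices, which Knowles and Yin (2017) obtain by induction on the spectral scale. We build the bounds into the function being compared, so that they hold wherever it is nonzero. The construction combines a cutoff, in the spirit of Tao and Vu (2011), with the smooth maximum of Chernozhukov, Chetverikov and Kato (2013). It will also serve in Section 6.

We work in $\mathbb R^k\oplus\mathbb R^{dk}$, call vectors in the two summands *left* and *right*, and write $B_{xy}=x^\top By$. There are two settings, each with real parameters $\sigma,\tau$ and a space $L$ of right vectors.

- *Edge case.* Here $\limsup\|\bar\Sigma\|<\sigma_0$ and $L=\{0\}$. Both $\sigma$ and $\tau$ are within $Ck^{-2/3}$ of $\sigma_0$.
- *Outer case.* Here $\tau>\sigma_0$ is fixed and $\tau+c\le\sigma\le C$. The space $L$ is spanned by the eigenvectors of $\bar\Sigma$ with eigenvalue above $(1+\sigma_0)/2$. Its dimension is bounded, by (C2).

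Let $P$ be the projection on $L$, and fix a constant $\kappa\ge\|\bar\Sigma\|$. Let $A^*$ be defined like $A^G$, with $\Sigma_t$ replaced by
$$\Sigma_t^*=P\Sigma_tP+(I-P)\bar\Sigma(I-P).$$
Put
$$H=\begin{pmatrix}0&A\\A^\top&-\sigma D-\kappa P\end{pmatrix},$$
and define $H^G$ and $H^*$ in the same way from $A^G$ and $A^*$, with $D=0$. The term $-\kappa P$ removes the outlying eigenvalues at the top of the spectrum.

For $\lambda\ge\sigma_0^2$, let $b(\lambda)$ be the smaller root of $\lambda=1/b+d/(1-b)$. It is the integral of $(\lambda-x)^{-1}$ against the Marchenko–Pastur law. It decreases from $1/\sigma_0$, and $b(\Lambda(x))=1/x$ for $x\ge\sigma_0$. For $z\ge\sigma_0$ put $\mu=zb(z^2)\in(0,1]$ and
$$M(z)=\operatorname{diag}\big(\mu I,\ (z+\kappa P-\mu\bar\Sigma)^{-1}\big).$$
This matrix is real and positive definite, and it and its inverse are bounded. Its right block is a multiple of $I$ plus a matrix of bounded Hilbert–Schmidt norm.

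Let
$$\omega=k^{\delta/200},\qquad\eta=k^{-2/3}\omega^{-5},\qquad\Psi=k^{-1/3}\omega^8,\qquad\beta=(\log k)^2.$$
For Theorem 4.2, any $\delta\in(0,1)$ will do. For a symmetric matrix $W$, let $G=(z-W)^{-1}$. We use the points $z_1=\tau+i\eta$ and $z_2=\tau+2i\eta$, and compare $G$ there with $M=M(\sigma_0)$ in the edge case and $M=M(\tau)$ in the outer case. In the outer case we also use $z_3=\sigma$, with $M=M(\sigma)$.

Let $\mathcal T$ be a nonrandom set of at most $k^C$ unit vectors, each left or right. It contains the coordinate vectors, the vectors of (C3), an eigenbasis of $L$, and further vectors specified below. For $x,y\in\mathcal T$ put $\Psi_{xy}=\omega^{j-2}\Psi$, where $j\in\{0,1,2\}$ counts the right vectors among $x,y$. Let $g_\alpha$ run through the numbers
$$\pm\operatorname{Re}(G-M)_{xy}/\Psi_{xy},\qquad\pm\operatorname{Im}(G-M)_{xy}/\Psi_{xy},$$
for all $x,y\in\mathcal T$ and all the points $z_j$. Define
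$$w_\alpha=e^{\beta(g_\alpha-1)},\qquad S=\sum_\alpha w_\alpha,$$
$$\mathcal N=\pi^{-1}\operatorname{Im}\operatorname{tr}\{2\log(z_1-W)-\log(z_2-W)\}.$$
In the outer case, let $Z$ be the compression of $\sqrt k\,(G(\sigma)-M(\sigma))$ to $L$. We call the $g_\alpha$, $\mathcal N$ and the entries of $Z$ the *statistics*.

Fix a smooth nonincreasing $\chi$ that equals 1 on $(-\infty,\frac12]$ and 0 on $[1,\infty)$. A *test function* is
$$\Phi(W)=\chi(S)F(\mathcal N,Z),$$
where $F$ is a fixed bounded function with bounded derivatives. In the outer case we require $F=0$ for $\mathcal N\ge\frac12$. By part (b) of the next lemma, $\|G(\sigma)\|\le C$ on the support of $\Phi$ in that case, so $\Phi$ is smooth.

**LEMMA 5.1.** (a) *Let $S\le1$. Let $B$ be symmetric with eigenvectors that are combinations of at most two members of $\mathcal T$, with bounded coefficients. For $x,y\in\mathcal T$, we have $|Gy|\le C\sqrt k\,\Psi$ and*
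$$|(GBG-MBM)_{xy}|\le C\Psi\|B\|_2(1+|Gy|),\qquad|\operatorname{tr}B(G-M)|\le C\sqrt k\,\Psi\|B\|_2.\tag{5.1}$$

(b) *If $\mathcal N<\frac12$, then $\lambda_{\max}(W)<\tau$. If $S\le1$ and $\lambda_{\max}(W)\le\tau-\omega^4\eta$, then $\mathcal N\le C/\omega$.*

**PROOF.** If $S\le1$, then $|(G-M)_{xy}|\le2\Psi_{xy}$ on $\mathcal T$. Summing over coordinates bounds $|Gy|$. For (5.1), write $GBG-MBM=(G-M)BG+MB(G-M)$, expand $B$ in its eigenvectors and use the Cauchy–Schwarz inequality.

For (b), let $x_i=(\tau-\lambda_i(W))/\eta$. Then
$$\mathcal N=\sum_i\psi(x_i),\qquad\psi(x)=\frac6\pi\int_x^\infty\frac{ds}{(1+s^2)(4+s^2)}.$$
Since $\psi(0)=\frac12$, the first claim follows. If every $x_i\ge\omega^4$, then
$$\mathcal N\le C\omega^{-4}\sum_i(1+x_i^2)^{-1}=C\omega^{-4}\eta\,|\operatorname{Im}\operatorname{tr}G(z_1)|\le C\omega^{-4}\eta k\Psi=C/\omega.\qquad\square$$

By (C3), bounds for vectors in $\mathcal T$ extend to $u_t$ and to the values of $v_t$.

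**LEMMA 5.2.** *In probability, $S(H^*)\to0$. In the edge case, $\|A^*\|^2$ has the limit law of Theorem 4.3(a). In the outer case, $Z(H^*)$ is tight and $P\{\lambda_{\max}(H^*)\le\tau-c\}\to1$.*

**PROOF.** Split $A^*$ into its restrictions $A_L$ to $L$ and $A_\perp$ to the complement. They are independent. By (C1), the rows of $\sqrt kA_\perp$ are i.i.d. Gaussian with covariance $\bar\Sigma_\perp$, the restriction of $\bar\Sigma$. Its eigenvalues $s_i$ lie in $[c,\sigma_0-c]$. By (C2) and Taylor expansion at $s_i=1$,
$$\varphi_k(b):=\frac1b+\frac1k\sum_i\frac{s_i}{1-bs_i}=\frac1b+\frac d{1-b}+O(1/k),$$
uniformly for complex $|b|\le1/\sigma_0+c$.

Thus $\varphi_k$ has a nondegenerate critical point $b_+=1/\sigma_0+O(1/k)$, at a fixed distance from its poles. Moreover
$$E_+:=\varphi_k(b_+)=\sigma_0^2+O(1/k),\qquad\varphi_k''(b_+)/2\to\sigma_0^4d^{-1/2}.$$
Local inversion of $\varphi_k$ shows that $E_+$ is a square-root edge at a fixed distance from any other edge. It is therefore regular in the sense of Definition 2.7 of Knowles and Yin (2017).

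We use two published results.

(i) By Corollary 2.7 of Lee and Schnelli (2016), $k^{2/3}(\|A_\perp\|^2-E_+)/(\varphi_k''(b_+)/2)^{1/3}\Rightarrow TW_1$.

(ii) Let $b_k$ be the branch of $\varphi_k^{-1}$ for which $-b_k$ is a Stieltjes transform. Let $G^\perp$ be the resolvent of the dilation of $A_\perp$. Suppose $\sigma_0-c\le\operatorname{Re}z\le C$ and $k^{-0.9}\le\operatorname{Im}z\le c$. The local laws at a regular edge and outside the spectrum [Knowles and Yin (2017), Section 3.3] state that each fixed bilinear form of
$$G^\perp(z)-\operatorname{diag}\big(zb_k(z^2)I,\ z^{-1}(I-b_k(z^2)\bar\Sigma_\perp)^{-1}\big)$$
in unit vectors is at most $\{|\operatorname{Im}b_k|/(k\operatorname{Im}z)\}^{1/2}+1/(k\operatorname{Im}z)$. The normalized trace of its left block is at most $1/(k\operatorname{Im}z)$. These bounds hold up to an arbitrarily small power of $k$, with failure probability smaller than any power of $1/k$.

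In the edge case $A^*=A_\perp$, and (i) gives the limit law. Also $b_k(z_j^2)=1/\sigma_0+O(k^{-1/3})$ and $1/(k\eta)=\omega^{-3}\Psi$. So, with probability tending to one, all $g_\alpha\le\frac12$, and then $S\le k^Ce^{-\beta/2}\to0$.

In the outer case, let $z\in[\sigma_0+c,C]$ be real. By (i), $\|G^\perp(z)\|\le C$ with probability tending to one. Applying (ii) at $z+ik^{-1/2}$ shows that the bilinear forms at $z$ have errors $k^{-1/2+o(1)}$, with $b$ in place of $b_k$. Taking real parts in the trace bound at height $k^{-2/5}$ gives
$$k^{-1}\operatorname{tr}(z^2-A_\perp A_\perp^\top)^{-1}=b(z^2)+o_P(k^{-1/2}).\tag{5.2}$$

The Gaussian matrix $A_L$ has covariance operator at most $C/k$, and $EA_L^\top A_L=\bar\Sigma_L$. The law of $A_\perp A_\perp^\top$ is rotation invariant. Hence the compression $G_L$ of the resolvent of $H^*$ satisfies
$$G_L^{-1}=z+\kappa-zA_L^\top(z^2-A_\perp A_\perp^\top)^{-1}A_L=z+\kappa-\mu\bar\Sigma_L+O_P(k^{-1/2}).\tag{5.3}$$
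This Schur complement is positive definite, so $H^*\prec z$ with probability tending to one. It also shows that $Z$ is tight.

Finally, write $x=x_\perp+x_L$. Then
$$G_{xy}=G^\perp_{x_\perp y_\perp}+(x_L+A_L^\top G^\perp x_\perp)^\top G_L\,(y_L+A_L^\top G^\perp y_\perp).$$
By independence, $\max_{x\in\mathcal T}|A_L^\top G^\perp x_\perp|=O_P(k^{-1/2}\log k)$. So $G-M$ is at most $k^{-1/2+o(1)}$ on $\mathcal T$ at $z=\sigma$ and $z=\tau$. Passing from $\tau$ to $z_1$ or $z_2$ costs $O(\eta)$. Hence $S\to0$. □

**LEMMA 5.3.** *For every test function, $E\Phi(H^G)-E\Phi(H^*)\to0$.*

**PROOF.** Put $\Gamma_t=\Sigma_t-\Sigma_t^*$. By (C2), the form of $M$ and the invariance of $L$ under $\bar\Sigma$,
$$\|\Gamma_t\|_2\le C,\qquad|\operatorname{tr}\Gamma_tM|\le C,\qquad P\Gamma_tP=0,\qquad\operatorname{av}|u_t|^2\Gamma_t=0.\tag{5.4}$$
By Carathéodory's theorem, we may replace $\operatorname{av}$ in this proof by a weighted average over $O(k^4)$ indices, without changing $\operatorname{av}u_tu_t^\top$ or $\operatorname{av}u_tu_t^\top\otimes\Gamma_t$. We include the eigenvectors of these $\Gamma_t$ in $\mathcal T$.

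Drop the index $t$. Write $\Gamma=\sum\gamma_ie_ie_i^\top$, and let $\partial_i$ be the derivative in the direction $ue_i^\top+e_iu^\top$. By Gaussian interpolation, it suffices to show that
$$\operatorname{av}\sum_i\gamma_i\,\partial_i^2\Phi(W)\to0\quad\text{uniformly in }W.\tag{5.5}$$
We may assume that $W$ is in the support of $\Phi$. Since $\sum w_\alpha\le1$ there, the chain rule writes (5.5) as a combination of the quantities
$$\mathcal A(g)=\operatorname{av}\sum_i\gamma_i\,\partial_i^2g,\qquad\mathcal B(g,\tilde g)=\operatorname{av}\sum_i\gamma_i\,\partial_ig\,\partial_i\tilde g,$$
where $g,\tilde g$ are statistics. The coefficients have absolute sum at most $C\beta^2$. We show that each quantity is $O(1/\omega)$.

Put $\iota=\sqrt k\,\Psi^2$, so that $\iota\le\omega^{-4}$. By (5.1) and (C1),
$$(G\Gamma G)_{xy}=(M\Gamma M)_{xy}+O(\iota),\qquad\operatorname{tr}\Gamma G=O(\sqrt k\,\Psi),\qquad\operatorname{av}|G_{xu}|^2\le C\Psi_{xu}^2.\tag{5.6}$$
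The term $(M\Gamma M)_{xy}$ is bounded, and vanishes unless $x$ and $y$ are both right. Now let $z=\sigma$ and $x,y\in L$. Then $\|G\|\le C$, and $(M\Gamma M)_{xy}=0$ by (5.4). So in this case
$$|(G\Gamma G)_{xy}|+|(G\Gamma G)_{uy}|\le C\Psi,\qquad\operatorname{av}|G_{xu}|^2\le C/k.\tag{5.7}$$

Direct differentiation gives
$$\tfrac12\mathcal A(G_{xy})=\operatorname{av}\big[G_{xu}(G\Gamma G)_{uy}+(G\Gamma G)_{xu}G_{uy}+G_{xu}G_{uy}\operatorname{tr}\Gamma G+G_{uu}(G\Gamma G)_{xy}\big].$$
In the last term we may replace $G_{uu}$ by $(G-M)_{uu}=O(\omega^{-2}\Psi)$, because $M_{uu}=\mu|u|^2$ and $\operatorname{av}|u|^2\Gamma=0$. By (5.6), the right side is $O(\Psi\iota)$, plus $O(\omega^{-2}\Psi)$ when $x$ and $y$ are both right. Hence $\mathcal A(g_\alpha)=O(\omega^{-2})$. Using (5.7) instead gives $\mathcal A(Z_{xy})=O(\iota)$. The same replacement in
$$\mathcal A(\operatorname{tr}\log(z-W))=-2\operatorname{av}\big[(G\Gamma G)_{uu}+G_{uu}\operatorname{tr}\Gamma G\big]$$
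gives $\mathcal A(\mathcal N)=O(\iota)$.

For the quadratic terms, put $[g]=\operatorname{av}\sum|\gamma_i||\partial_ig|^2$. We have $\partial_iG_{xy}=G_{xu}G_{e_iy}+G_{xe_i}G_{uy}$ and
$$\sum_i|\gamma_i||G_{e_iy}|^2\le C\,1\{y\text{ is right}\}+C\iota.$$
If $y$ is right, then $\Psi_{xu}=\Psi_{xy}/\omega$. Therefore $[g_\alpha]\le C\omega^{-2}$, and $[Z_{xy}]\le C$ by (5.7). Also $[\mathcal N]\le C\iota$, because $G_{ue_i}=O(\Psi)$.

The Cauchy–Schwarz inequality now gives $\mathcal B=O(1/\omega)$ unless both arguments are entries of $Z$. In that case $\mathcal B$ is a sum of four terms of the form $k\operatorname{av}G_{xu}G_{x'u}(G\Gamma G)_{yy'}$, with $x,x',y,y'\in L$. Each is $O(\Psi)$ by (5.7). □

**PROOF OF THEOREM 4.2.** Deleting the singular values of $T$ below $\rho$ leaves a matrix of bounded rank and changes $T$ by at most $\rho$ in norm. So we may assume that $T$ has bounded rank, and we include its singular vectors in $\mathcal T$. Passing to a subsequence, let $\|\bar\Sigma+T^\top T\|\to\vartheta$.

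Fix $\sigma>\tau>\sigma_0$, and apply Lemmas 5.1–5.3 with $F=\chi(2\mathcal N)$. With probability tending to one, $H^G\prec\tau$ and $S(H^G)\le1$. Put
$$B=\begin{pmatrix}0&T\\T^\top&\kappa P\end{pmatrix}.$$
Then $\|A^G+T\|<\sigma$ if and only if $G^{1/2}BG^{1/2}\prec I$, where $G=(\sigma-H^G)^{-1}$. The nonzero eigenvalues of $G^{1/2}BG^{1/2}$ depend continuously on the compression of $G$ to the range of $B$. So they change by $o_P(1)$ when $G$ is replaced by $M(\sigma)$.

The matrix $M(\sigma)^{-1}-B$ has left block $\mu^{-1}I$, with Schur complement
$$\sigma\{I-b(\sigma^2)(\bar\Sigma+T^\top T)\}.$$
Hence $P\{\|A^G+T\|<\sigma\}$ tends to one if $b(\sigma^2)\vartheta<1$, and to zero if $b(\sigma^2)\vartheta>1$.

It remains to show that $\|A^G+T\|\ge\sigma_0-o_P(1)$. For every $\sigma>\sigma_0$ we have shown that $k^{-1}\operatorname{tr}G\to\mu+d/(\sigma-\mu)$. So the spectral distribution of $H^G$ has the same limit as for i.i.d. entries, and this limit has right endpoint $\sigma_0$. Adding the bounded-rank matrix $B$ does not change it. □

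## 6. Proof of Theorem 4.3

The condition $k\le n^{3/5-\delta}$ gives $\varepsilon\le k^{-1/3-\delta}$. In particular $\varepsilon\le\Psi$.

**LEMMA 6.1.** *For every test function, $E\Phi(H)-E\Phi(H^G)\to0$. In the outer case we assume (C4).*

**PROOF.** Double the array by using each $u_t$ twice, with independent copies of $v_t$. This replaces $n$ by $2n$ and $\varepsilon$ by $\varepsilon/\sqrt2$, and leaves $\bar\Sigma$, $M$ and $\Phi$ unchanged. We show that it changes $E\Phi(H)$ by at most
$$Ck\varepsilon\Psi^2\omega^8\beta^4=C\varepsilon k^{1/3}\omega^{24}\beta^4.\tag{6.1}$$
Under repeated doubling with $k$ fixed, $H\Rightarrow H^G$ by the central limit theorem and the law of large numbers. The bounds (6.1) form a geometric series whose sum tends to zero as $k\to\infty$. So (6.1) proves the lemma.

*Step 1: Interpolation.* Put $\Delta_1(v)=u_tv^\top+vu_t^\top$ and $\Delta_2(v)=vv^\top$. Apart from a common nonrandom matrix, the original and doubled matrices are the sums over $t$ of
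$$\xi_t=\varepsilon\Delta_1(v^1)-\sigma\varepsilon^2\Delta_2(v^1),\qquad\tilde\xi_t=\sum_{i=2,3}\Big\{\frac{\varepsilon}{\sqrt2}\Delta_1(v^i)-\frac{\sigma\varepsilon^2}2\Delta_2(v^i)\Big\},$$
where the $v^i$ are independent copies of $v_t$. As in Knowles and Yin (2017), let $H_p$ use the first kind of summand with probability $p$ and the second otherwise, independently over $t$. Let $H^{(t)}$ be $H_p$ without its $t$th summand. Then
$$\frac d{dp}E\Phi(H_p)=\sum_tE\big[\Phi(H^{(t)}+\xi_t)-\Phi(H^{(t)}+\tilde\xi_t)\big].\tag{6.2}$$
We build the $t$th summand of $H_p$ itself from three further copies $v^4,v^5,v^6$.

A *neighbour* of $H^{(t)}$ is obtained by adding a combination of the matrices $\varepsilon^j\Delta_j(v^i)$, with bounded coefficients and any possible values of $v^1,\dots,v^6$. Call $H^{(t)}$ *active* if some neighbour lies in the support of $\Phi$. Only active terms contribute to (6.2).

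Two neighbours differ by $\varepsilon UBU^\top$, where $B$ is bounded and the boundedly many columns of $U$ are $u_t$ and values of $v_t$. If $H^{(t)}$ is active, the Woodbury formula shows that their resolvents satisfy
$$|\tilde G_{xy}-G_{xy}|\le C\varepsilon\,|U^\top Gx|\,|U^\top Gy|\le C\varepsilon.\tag{6.3}$$
Since $\beta\varepsilon\omega^2/\Psi\to0$, each $w_\alpha$ varies by a factor of at most 2 among neighbours. Thus every neighbour has $S\le2$ and $|(G-M)_{xy}|\le C\Psi$ on $\mathcal T$. In the outer case it also has $\|G(\sigma)\|\le C$.

*Step 2: Derivatives of the statistics.* Give weight $j$ to a derivative in the direction $\varepsilon^j\Delta_j(v^i)$, and add the weights in a repeated derivative. Only derivatives of order at most four occur. Let $H^{(t)}$ be active. We claim that each statistic has numbers $1\le r_1,r_2\le C/\Psi$ such that, at every neighbour, its derivatives of weight $j$ are bounded by
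$$C\omega^2\varepsilon\Psi r_1r_2\quad(j=1),\qquad C\omega^2\varepsilon^j\Psi(r_1^2+r_2^2)\quad(j\ge2).\tag{6.4}$$

Indeed, a derivative of $G_{xy}$ is a sum of products. Each product has two outer factors, $G_{x\cdot}$ and $G_{\cdot y}$, and bounded inner factors. For weight one, one outer factor involves $u=u_t$ and the other involves some $v^i$. So for $g_\alpha$ we can take
$$r_1=1+\Psi^{-1}(|M_{xu}|+|M_{yu}|),\qquad r_2=1+\Psi^{-1}\sum_i(|M_{xv^i}|+|M_{yv^i}|).$$
The derivatives of $\mathcal N$ are imaginary parts of products of resolvent entries. Since $M$ is real, we can take $r_1=r_2=1$.

For $Z_{xy}$, the outer factors are $O(\Psi)$ by (C4). By (6.3), they vary among neighbours by at most $C\varepsilon\Psi\le k^{-1/2}$. With $G^{(t)}$ the resolvent of $H^{(t)}$, we can therefore take
$$r_1=1+k^{1/4}\Psi^{-1/2}(|G^{(t)}_{xu}|+|G^{(t)}_{yu}|),\qquad r_2=1+k^{1/4}\Psi^{-1/2}\sum_i(|G^{(t)}_{xv^i}|+|G^{(t)}_{yv^i}|).$$

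Put $\zeta=r_1^3r_2^3$. Since $\varepsilon\le\Psi$, every derivative in (6.4) is at most $C\omega^2\min(1,\varepsilon\Psi\zeta^{1/3})$. One of weight $j\ge2$ is also at most $C\omega^2\varepsilon^j\Psi\zeta^{2/3}$.

Call a product of at most four derivatives of statistics *negligible* if its total weight is at least three and it is not a single derivative of weight exactly three. Such a product has three factors of weight one, or a factor of weight at least two together with another factor, or a single factor of weight at least four. In each case it is at most
$$C\omega^8\varepsilon^3\Psi^2\max\zeta,\tag{6.5}$$
where the maximum is over the statistics in the product.

*Step 3: Summing the negligible products.* By the chain rule, a derivative of $\Phi$ is a sum of boundedly many terms of the form
$$O(\beta^4)\sum_{\alpha_1,\dots,\alpha_l}w_{\alpha_1}\cdots w_{\alpha_l}\times\big(\text{a product of derivatives of }g_{\alpha_1},\dots,g_{\alpha_l},\mathcal N,Z\big).$$
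We have $n\varepsilon^3=k\varepsilon$. So by (6.5), the negligible products contribute at most (6.1) after summation over $t$, provided that
$$\operatorname{av}E\,1\{\text{active}\}\Big[\sum_\alpha w_\alpha(H^{(t)})\zeta(g_\alpha)+\sum_{x,y}\zeta(Z_{xy})\Big]\le C.\tag{6.6}$$

For $g_\alpha$, the number $r_1$ is nonrandom and $r_2$ is independent of $H^{(t)}$. Both $\operatorname{av}|M_{xu}|^3$ and $E|M_{xv}|^3$ are at most $C/k\le C\Psi^3$. Hence $\operatorname{av}E\zeta(g_\alpha)\le C$. Also
$$1\{\text{active}\}\,w_\alpha(H^{(t)})\le2w_\alpha(H_p)\,1\{S(H_p)\le2\}.$$
The right side does not depend on $t$, and its sum over $\alpha$ is at most 4. This bounds the first part of (6.6).

For $Z_{xy}$, use $|G^{(t)}_{xv^i}|\le C\Psi$ and $k^{3/4}\Psi^{-1/2}\le k$ to get
$$r_2^3\le C+Ck\sum_i(|G^{(t)}_{xv^i}|^2+|G^{(t)}_{yv^i}|^2).$$
Since $\|G^{(t)}\|\le C$, it follows that $E[r_2^3\mid H^{(t)}]\le C$. Similarly, by (6.3), $r_1^3\le C+Ck(|G_{xu}|^2+|G_{yu}|^2)$, where $G$ is the resolvent of $H_p$. This has bounded average over the active $t$, by (C1). So (6.6) holds.

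*Step 4: The terms of weight three.* Expand both terms of (6.2) about $H^{(t)}$, with a fourth-order remainder. The terms of weight one have mean zero, and those of weight two cancel in expectation. The terms of weight three give $(1-2^{-1/2})\varepsilon^3\mathcal L_t\Phi(H^{(t)})$, where
$$\mathcal L_t=E_v\big[\tfrac16\partial^3_{\Delta_1(v)}-\sigma\,\partial_{\Delta_1(v)}\partial_{\Delta_2(v)}\big].$$
All remaining terms consist of negligible products. So does the error made in replacing $H^{(t)}$ by $H_p$ in $\varepsilon^3\mathcal L_t\Phi$.

What is left is a constant times
$$k\varepsilon\,E\sum_g\frac{\partial\Phi}{\partial g}(H_p)\,\operatorname{av}\mathcal L_tg(H_p),$$
where $g$ runs over the statistics and $\sum_g|\partial\Phi/\partial g|\le C\beta$. It therefore suffices to prove that, on the support of $\Phi$,
$$|\operatorname{av}\mathcal L_tg|\le C\omega^2\Psi^2.\tag{6.7}$$

For each of the matrices $M$ in use, define
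$$J=\operatorname{av}E_v[M_{vv}(M_{uu}-\sigma)\Delta_1(v)].$$
This matrix is unchanged by doubling. We include the normalized left and right parts of its eigenvectors in $\mathcal T$. Its diagonal blocks vanish. Its off-diagonal block is $\operatorname{av}u_t\bar v_t^\top$, where $\bar v_t$ is the mean of $v_t$ times a bounded weight. The Cauchy–Schwarz inequality gives $|\bar v_t|\le Ck^{-1/2}$, and then (C1) gives $\|J\|_2\le C/k$.

We have
$$\mathcal L_tG=E_v[G\Delta_1G\Delta_1G\Delta_1G-\sigma G\Delta_1G\Delta_2G-\sigma G\Delta_2G\Delta_1G].$$
Replace the inner resolvents by $M$, and use $M_{uv}=0$. This gives
$$\operatorname{av}\mathcal L_tG_{xy}=(GJG)_{xy}+O(\Psi|Gx||Gy|/k).$$
By Lemma 5.1, the right side is $O(k^{-1}+k^{-1/2}\Psi^2+\Psi^3)=O(\Psi^3)$, which proves (6.7) for $g_\alpha$. If $z=\sigma$ and $x,y\in L$, then $(MJM)_{xy}=0$ and $\|G\|\le C$. The right side is then $O(\Psi/k)$, which proves (6.7) for $Z$.

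Finally,
$$\operatorname{av}\mathcal L_t\operatorname{tr}\log(z-W)=-\operatorname{av}E_v\big[2G_{uv}G_{vv}(G_{uu}-\sigma)+\tfrac23G_{uv}^3\big]=-\operatorname{tr}JG+O(\Psi^2).$$
Since $\operatorname{tr}JM=0$, (5.1) gives $\operatorname{tr}JG=O(k^{-1/2}\Psi)$. This proves (6.7) for $\mathcal N$. □

**PROOF OF THEOREM 4.3.** When $I+D\succ0$, a Schur complement shows that
$$\ell<\sigma^2\quad\text{if and only if}\quad H+\kappa P\prec\sigma.\tag{6.8}$$

(a) Fix $x$, and use the edge case with $\sigma^2=\sigma_0^2+xk^{-2/3}$. Lemmas 5.2, 5.3 and 6.1, with $F=1$, give $E\chi(S(H))\to1$. Now let $\Phi=\chi(S)\chi(2\mathcal N)$. By Lemma 5.1(b), for large $k$,
$$1\{\lambda_{\max}\le\tau-\omega^4\eta\}-(1-\chi(S))\le\Phi\le1\{\lambda_{\max}<\tau\}.$$
Apply Lemmas 5.3 and 6.1 first with $\tau=\sigma$ and then with $\tau=\sigma+\omega^4\eta$. We obtain
$$P\{\|A^*\|\le\sigma-\omega^4\eta\}-o(1)\le P\{\ell<\sigma^2\}\le P\{\|A^*\|<\sigma+\omega^4\eta\}+o(1).$$
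Since $\omega^4\eta=o(k^{-2/3})$, part (a) follows from Lemma 5.2.

(b) Use the outer case with $\sigma^2=\Lambda(\theta_n)+xk^{-1/2}$. We may pass to a subsequence on which $\dim L$ is constant and $\bar\Sigma_L$ converges. Take test functions with $F=\chi(2\mathcal N)F_0(Z)$. Lemmas 5.1–5.3 and 6.1 show that $P\{H\prec\tau\}\to1$, and that $Z(H)$ is tight with the same weak limit points as $Z(H^*)$.

Define
$$\Omega=\sigma^{-1}\{\sigma+\kappa-G_L(\sigma)^{-1}\}=b(\sigma^2)\bar\Sigma_L+k^{-1/2}\sigma^{-1}M_L^{-1}ZM_L^{-1}+O_P(1/k).$$
On the event $H\prec\tau$, (6.8) is equivalent to $\Omega\prec I$. By the eigenvalue gap, $\lambda_{\max}(\Omega)=\Omega_{ee}+O_P(1/k)$. So it suffices to find the limit law of $\sqrt k(\Omega_{ee}-1)$ under $H^*$.

By (5.3) and rotation invariance, $\Omega_{ee}$ then has the law of
$$|A^*e|^2\cdot o^\top(\sigma^2-A_\perp A_\perp^\top)^{-1}o,$$
where $o$ is uniform on the unit sphere, and $o$, $A^*e$ and $A_\perp$ are independent.

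The first factor is a Gaussian quadratic form with eigenvalues $O(1/k)$, mean $\theta_n$ and variance $2k^{-2}\sum\Pi_{st}^2m_sm_t$. Hence $\sqrt k(|A^*e|^2-\theta_n)\Rightarrow N(0,2\bar m)$.

For the second factor, write $o$ as a normalized Gaussian vector and use (5.2). After centering at $b(\sigma^2)$ and multiplication by $\sqrt k$, it is asymptotically normal with variance $2(-b'-b^2)$, evaluated at $\Lambda(\theta)$.

Write $\Lambda'=\Lambda'(\theta)$. The identity $b(\Lambda(\theta))=1/\theta$ gives $b'=-1/(\theta^2\Lambda')$ and
$$\theta_nb(\sigma^2)=1-\frac{x}{\theta\Lambda'\sqrt k}+o(k^{-1/2}).$$
Therefore
$$\theta\Lambda'\sqrt k\,(\Omega_{ee}-1)\Rightarrow N\big(-x,\ 2\bar m\Lambda'^2+2\theta^2\Lambda'(1-\Lambda')\big).$$
The probability that this limit is negative equals the distribution function at $x$ of the normal law stated in (b). □
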